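\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{ass}[teo]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the expected complexity bound for inexact Gauss-Newton methods with sampled matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Bellavia, Malaspina and Morini on the expected number of iterations of stochastic inexact Gauss-Newton methods. It rests on one nonnegative potential, which falls by at least one when the random model is accurate and rises by at most one otherwise. If models are inaccurate with probability at most $\delta<1/2$, the resulting bound grows like $(1-2\delta)^{-1}$ instead of $(1-2\delta)^{-2}$. We also clarify a normalization of the step-lengths that the original statement leaves implicit.
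\end{abstract}

\section{Introduction}
This work concerns line-search Gauss-Newton methods with random models for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)=\frac{1}{2\nu}\|R(x)\|^2,
\end{equation}
where $R:\R^n\to\R^m$ is continuously differentiable. The choice $\nu=m\ge n$ gives the nonlinear least-squares problem. The choice $\nu=1$, $m=n$ corresponds to the nonlinear system $R(x)=0$.

Bellavia, Malaspina and Morini \cite{BMM} solve both problems by sampling the Jacobian, minimizing the sampled model inexactly, and testing one step-length $t_k$ per iteration. Their main result \cite[Theorem 3.15]{BMM} bounds the number $N_\epsilon$ of iterations needed to reach $\|\nabla f(x_k)\|\le\epsilon$:
\begin{equation}\label{original}
\E[N_\epsilon]\le\frac{2(1-\delta)}{(1-2\delta)^2}
\left[\frac{M}{\epsilon^2}+\log_\tau\frac{\bar t}{t_0}\right].
\end{equation}
Here $\delta<1/2$ bounds the probability of an inaccurate model, $\tau$ is the backtracking factor, $\bar t$ is a threshold below which accurate models yield accepted steps, and $M$ is the constant recalled in \eqref{M}.

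The probabilistic part of \eqref{original} is not proved in \cite{BMM}. It is taken from Cartis and Scheinberg \cite[Section 2]{CS}, who treat small and large step-lengths separately by means of seven lemmas and six iteration counters. Other arguments are available. Papers \cite{BCMS,PS} use a potential whose expected decrease depends on the step-length, together with a renewal-reward analysis. Jin, Scheinberg and Xie \cite[Section 3]{JSX} bound the number of accurate iterations along each realization, an approach that goes back to \cite{GRVZ}, by comparing four classes of iterations. The shortest such count we know is due to Xie \cite[Proposition 1]{Xie}, for a proximal method. It telescopes separately the objective and two rounded logarithmic distances from the threshold, and inserts a weighted sum of the three inequalities into a fourth. Both \cite{JSX} and \cite{Xie} allow noisy function values and obtain tail bounds by concentration.

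Compared with these analyses, ours keeps no count of any class of iterations and needs neither a renewal argument nor a concentration inequality. We verify a single one-step inequality, Lemma \ref{potential}, and take the expectation of its sum. The ingredients have precedents. The rounded logarithmic distance appears in \cite{Xie}, and the summed inequality is essentially the noise-free case of the counts in \cite{JSX,Xie}. Akimoto, Auger and Glasmachers \cite{AAG} analyze an evolution strategy with a potential that penalizes small and large steps logarithmically. The passage to the expectation is the standard additive drift argument \cite{HY}. The estimates on the trial step are those of \cite{BMM}, which we prove again for all variants at once.

The outcome is
\begin{equation}\label{new}
\E[N_\epsilon]\le\frac{1}{1-2\delta}
\left[\frac{2M}{\theta\epsilon^2}+\log_\tau\frac{\bar t}{t_0}\right],
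\qquad \theta\in\{1,\tau\},
\end{equation}
which for $\theta=1$ is stronger than \eqref{original}. The factor $\theta$ accounts for a convention: in \cite{CS} the threshold is normalized to lie on the geometric grid of the step-lengths, and \cite{BMM} does not restate this. We obtain $\theta=1$ on the grid. We also obtain $\theta=1$ with no normalization whenever the Armijo constant is at most $\tau/(1+\tau)$, as in the experiments of \cite{BMM}. In all remaining cases \eqref{original} holds with the threshold $\tau\bar t$, and an example shows that some such adjustment is necessary.

Section 2 recalls the methods, Section 3 contains the proof and the comparison with \eqref{original}, and Section 4 concludes.

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the $2$-norm and $J$ for the Jacobian of $R$, so that $\nabla f=J^TR/\nu$. We set $f^*=\inf f\ge0$; replacing $f^*$ by a smaller lower bound, such as $0$, only weakens \eqref{original} and \eqref{new}. Random variables and their realizations share the same symbol. The $\sigma$-algebra $\mathcal F_{k-1}$ describes the history before iteration $k$ and determines $x_0,\dots,x_k$ and $t_k$.

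\section{Line-search methods with sampled matrices}
Iteration $k$ draws a matrix $\widetilde J_k$ and a vector $\widetilde R_k$, which define a model, its gradient at zero and its Hessian:
\[
\widetilde m_k(s)=\frac1{2\nu}\|\widetilde J_ks+\widetilde R_k\|^2,\qquad
g_k=\frac1\nu\widetilde J_k^T\widetilde R_k,\qquad
H_k=\frac1\nu\widetilde J_k^T\widetilde J_k .
\]
Two constructions are used in \cite{BMM}. In \emph{row compression} (RC), $\widetilde J_k$ consists of weighted rows of $J(x_k)$ and $\widetilde R_k$ of the matching entries of $R(x_k)$. In \emph{Jacobian sampling} (JS), $\widetilde J_k$ is an $m\times n$ estimate of $J(x_k)$ and $\widetilde R_k=R(x_k)$. Both fit the scheme below, with fixed $x_0\in\R^n$, $c,\tau,\bar\eta\in(0,1)$ and $0<t_0\le t_{\max}$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1. Iteration $k$ of the methods in \cite{BMM}}

\medskip
Step 1. Draw $\widetilde J_k$, $\widetilde R_k$. Find a minimizer $s_k$ of $\widetilde m_k$ over a subspace of $\R^n$ such that
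\begin{equation}\label{inexact}
\|H_ks_k+g_k\|\le\bar\eta\|g_k\|.
\end{equation}
Step 2. Test the Armijo condition
\begin{equation}\label{armijo}
f(x_k+t_ks_k)\le f(x_k)+c\,t_k\,g_k^Ts_k .
\end{equation}
If it holds (\emph{successful} iteration), set $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{t_{\max},t_k/\tau\}$.
Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=\tau t_k$.
}}
\end{center}

The function $u\mapsto\widetilde m_k(us_k)$ is minimal at $u=1$, and therefore
\begin{equation}\label{q}
q_k:=-g_k^Ts_k=s_k^TH_ks_k\ge0 .
\end{equation}
In particular $f(x_{k+1})\le f(x_k)$ at every iteration, however poor the model.

\section{Expected iteration complexity}
Fix $\epsilon>0$ and let $N_\epsilon=\inf\{k\ge0:\|\nabla f(x_k)\|\le\epsilon\}$. We first examine an iteration with an accurate model and then introduce the potential. Each assumption remains in force once it is stated.

\subsection{Bounds on the trial step}
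Let $\alpha>0$ and $0<\sigma_{\min}\le\sigma_{\max}$ be given.

\begin{defi}{\rm (True iteration)}
Iteration $k$ is true if the nonzero eigenvalues of $\widetilde J_k^T\widetilde J_k$ lie in $[\sigma_{\min},\sigma_{\max}]$ and
\[
\|\nabla f(x_k)-g_k\|\le\alpha t_k\|g_k\|\ \text{ for RC},\qquad
\|J(x_k)-\widetilde J_k\|\le\alpha t_k\ \text{ for JS}.
\]
We set $I_k=1$ if iteration $k$ is true and $I_k=0$ otherwise.
\end{defi}

\begin{ass}{\rm (Step and residual)}\label{ass:step}
Let the columns of $\widetilde V_k$ be an orthonormal basis of the range of $\widetilde J_k^T$. There are constants $\mu\in(0,1]$ and $\kappa_3>0$ such that every true iteration satisfies $\|\widetilde V_k^Ts_k\|\ge\mu\|s_k\|$ and, for JS only, $\|R(x_k)\|\le\kappa_3\|\widetilde J_k^TR(x_k)\|$.
\end{ass}

These are the hypotheses of \cite[Lemmas 3.4 and 3.10]{BMM}; the second enters \eqref{original} through the definitions of $\bar t$ and $M$. As in \cite{BMM}, we put
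\[
\kappa_1=\frac{\nu}{\sigma_{\min}\mu^2},\qquad
\kappa_2=\frac{(1-\bar\eta)\nu}{\sigma_{\max}}\le\kappa_1,\qquad
\beta=\begin{cases}\alpha&\text{for RC},\\ \alpha\kappa_3&\text{for JS}.\end{cases}
\]

\begin{lem}\label{step}
If iteration $k$ is true, then
\[
\kappa_2\|g_k\|\le\|s_k\|,\qquad
\|s_k\|^2\le\kappa_1q_k,\qquad
\|\nabla f(x_k)-g_k\|\le\beta t_k\|g_k\| .
\]
\end{lem}
\begin{proof}
By \eqref{inexact}, $(1-\bar\eta)\|g_k\|\le\|H_ks_k\|\le\sigma_{\max}\|s_k\|/\nu$. By \eqref{q}, $q_k\ge\sigma_{\min}\|\widetilde V_k^Ts_k\|^2/\nu\ge\|s_k\|^2/\kappa_1$. The third inequality holds by definition for RC, while for JS
\[
\|\nabla f(x_k)-g_k\|=\frac1\nu\|(J(x_k)-\widetilde J_k)^TR(x_k)\|
\le\frac{\alpha t_k}{\nu}\|R(x_k)\|\le\alpha\kappa_3t_k\|g_k\|.\qedhere
\]
\end{proof}

\subsection{Acceptance of the step and decrease of the objective}

\begin{ass}{\rm (Smoothness)}\label{ass:lip}
For some $L>0$, $\nabla f$ is $L$-Lipschitz on $\R^n$.
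\end{ass}

Integrating $\nabla f$ along a segment gives the usual inequality
\begin{equation}\label{descent}
f(x+d)\le f(x)+\nabla f(x)^Td+\frac L2\|d\|^2 .
\end{equation}
The threshold computed in the proof of \cite[Lemma 3.10]{BMM} and the constant in \eqref{original} are
\begin{equation}\label{M}
\bar t=\frac{2(1-c)\kappa_2}{(L\kappa_2+2\beta)\kappa_1},\qquad
M=\frac{(f(x_0)-f^*)(1+\beta t_{\max})^2\kappa_1}{c\kappa_2^2\bar t}.
\end{equation}
We set $\theta=1$ if at least one of the conditions
\begin{itemize}
\item[(A)] $t_0/\bar t$ and $t_{\max}/\bar t$ are integer powers of $\tau$,
\item[(B)] $c\le\tau/(1+\tau)$
\end{itemize}
holds, and $\theta=\tau$ otherwise. Condition (A) is the normalization of \cite[Section 2.4]{CS}, with $t_{\max}$ included so that every $t_k/\bar t$ is an integer power of $\tau$. Finally, let
\[
h=\frac{\theta c\bar t\,\kappa_2^2\,\epsilon^2}{\kappa_1(1+\beta t_{\max})^2},
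\qquad\text{so that}\qquad
\frac{f(x_0)-f^*}{h}=\frac{M}{\theta\epsilon^2}.
\]

\begin{lem}\label{decrease}
Let iteration $k<N_\epsilon$ be true.
\begin{itemize}
\item[i)] If $t_k\le\bar t$, the iteration is successful.
\item[ii)] If $t_k>\tau\bar t$ and the iteration is successful, then $f(x_k)-f(x_{k+1})\ge h$.
\end{itemize}
\end{lem}
\begin{proof}
Put $u=t_k/\bar t$. By \eqref{descent} and Lemma \ref{step},
\begin{equation}\label{gain}
f(x_k)-f(x_k+t_ks_k)
\ge t_kq_k-\Big(\frac{\beta}{\kappa_2}+\frac L2\Big)t_k^2\|s_k\|^2
\ge\big(1-(1-c)u\big)t_kq_k .
\end{equation}
For $u\le1$ this implies \eqref{armijo}, which proves i).

Lemma \ref{step} also gives $q_k\ge\kappa_2^2\|g_k\|^2/\kappa_1$ and $\epsilon<\|\nabla f(x_k)\|\le(1+\beta t_{\max})\|g_k\|$. Hence $\theta c\bar tq_k\ge h$, and ii) follows from \eqref{armijo} whenever $u\ge\theta$. Since $u>\tau$, this covers the case $\theta=\tau$ and case (A). There remains case (B) with $\tau<u<1$. Then
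\[
\big(1-(1-c)u\big)u-c=(1-u)\big((1-c)u-c\big)\ge0,
\]
so the decrease in \eqref{gain} is at least $c\bar tq_k\ge h$.
\end{proof}

\subsection{A potential for the stochastic process}
Suppose, as in \cite{BMM}, that $\bar t<t_0$. Define the level of the step-length and the potential by
\[
j_k=\Big\lceil\log_\tau\frac{\bar t}{t_k}\Big\rceil,\qquad
\Phi_k=\frac{2\,(f(x_k)-f^*)}{h}+|j_k|\ \ge0 .
\]
Thus $j_k>0$ means $t_k>\bar t$, and $j_k<0$ means $t_k\le\tau\bar t$.

\begin{lem}\label{potential}
For every realization and every $k<N_\epsilon$,
\[
\Phi_k-\Phi_{k+1}\ge 2I_k-1 .
\]
\end{lem}
\begin{proof}
The objective never increases and the level moves by at most one. This settles the case $I_k=0$. Let the iteration be true.
\begin{itemize}
\item If it is unsuccessful, then $j_k>0$ by Lemma \ref{decrease} i), and $j_{k+1}=j_k-1$. So $|j_k|$ falls by one.
\item If it is successful and $j_k<0$, then $t_k/\tau\le\bar t<t_{\max}$, and $j_{k+1}=j_k+1$. Again $|j_k|$ falls by one.
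\item If it is successful and $j_k\ge0$, the first term of $\Phi_k$ falls by at least two by Lemma \ref{decrease} ii), while $|j_k|$ rises by at most one.\qedhere
\end{itemize}
\end{proof}

One probabilistic hypothesis is needed, namely \cite[Assumption 3.14]{BMM}.

\begin{ass}{\rm (Frequency of true iterations)}\label{ass:prob}
For some $\delta\in(0,\frac12)$ and all $k\ge0$, $\Prob(I_k=1\mid\mathcal F_{k-1})\ge1-\delta$.
\end{ass}

\begin{teo}\label{main}
Let Assumptions \ref{ass:step}, \ref{ass:lip} and \ref{ass:prob} hold, let $\bar t$ and $M$ be given by \eqref{M}, and let $\bar t<t_0$. Then Algorithm 2.1, with either RC or JS, satisfies
\[
\E[N_\epsilon]\le\frac{1}{1-2\delta}
\left[\frac{2M}{\theta\epsilon^2}+\log_\tau\frac{\bar t}{t_0}\right],
\]
where $\theta=1$ under {\rm(A)} or {\rm(B)}, and $\theta=\tau$ otherwise.
\end{teo}
\begin{proof}
We may assume $\|\nabla f(x_0)\|>\epsilon$. For an integer $K\ge1$, summing Lemma \ref{potential} gives
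\[
W_K:=\sum_{k<\min\{K,N_\epsilon\}}(2I_k-1)\le\Phi_0 .
\]
The event $\{N_\epsilon>k\}$ belongs to $\mathcal F_{k-1}$, and $\E[2I_k-1\mid\mathcal F_{k-1}]\ge1-2\delta$. Therefore
\[
(1-2\delta)\sum_{k<K}\Prob(N_\epsilon>k)\le\E[W_K]\le\Phi_0
=\frac{2M}{\theta\epsilon^2}+\Big\lceil\log_\tau\frac{\bar t}{t_0}\Big\rceil .
\]
As $K\to\infty$ the sum tends to $\E[N_\epsilon]$. This is the claim with the logarithm rounded up, and under (A) the proof is complete.

To remove the rounding in general, it suffices to show $W_K\le\Phi_0-1$. For $k<N_\epsilon$, inequality \eqref{descent} with $d=-\nabla f(x_k)/L$ gives $f(x_k)-f^*\ge\epsilon^2/(2L)$. From $\bar t\le2(1-c)/(L\kappa_1)$ and $\kappa_2\le\kappa_1$ we get $h\le2c(1-c)\epsilon^2/L\le\epsilon^2/(2L)$. Hence $\Phi_k\ge2$ for $k<N_\epsilon$. The terms of $W_K$ before the last thus sum to at most $\Phi_0-2$, and the last is at most one.
\end{proof}

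\subsection{Comparison with the original bound}
If $\theta=1$, Theorem \ref{main} yields
\[
\E[N_\epsilon]\le\frac{1-2\delta}{1-\delta}\cdot
\frac{2(1-\delta)}{(1-2\delta)^2}
\left[\frac{M}{\epsilon^2}+\log_\tau\frac{\bar t}{t_0}\right].
\]
This is \eqref{original}, with the same $M$ and $\bar t$, multiplied by a factor smaller than one. A direct substitution in \cite[Theorem 2.1]{CS} would give \eqref{original} only with $2M$ in place of $M$. The values $c=10^{-4}$ and $\tau=1/2$ used in \cite{BMM} satisfy (B).

For arbitrary parameters, the same comparison gives \eqref{original} with $\tau\bar t$ in place of $\bar t$, both in the logarithm and in $M$. The statement of \cite[Lemma 3.10]{BMM} only asserts that there is a threshold below which true iterations succeed, and $\tau\bar t$ is such a threshold. Read in this way, \eqref{original} holds for all parameters.

With the particular value \eqref{M} of $\bar t$ and no condition such as (A) or (B), inequality \eqref{original} can fail. Take $m=n=\nu=1$, $R(x)=x$, the exact Jacobian $\widetilde J_k=1$ and the exact step $s_k=-x_k$. Every iteration is true, and all hypotheses hold with
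\[
L=\sigma_{\min}=\sigma_{\max}=\mu=\kappa_3=1,\qquad
c=\bar\eta=\tfrac12,\qquad \alpha=\delta=\tfrac14 .
\]
Let $x_0=1$, $\epsilon=\frac12$, $t_0=t_{\max}=2$ and $\tau<\frac14$. Then $\bar t=\frac12$ and $M=18$, so the right-hand side of \eqref{original} is at most $6(72+1)=438$. Condition \eqref{armijo} holds exactly when $t_k\le1$. The step-lengths therefore alternate between $2$, which is rejected, and $2\tau$, which is accepted, and
\[
x_k=(1-2\tau)^{\lfloor k/2\rfloor}\ge1-k\tau .
\]
Thus $N_\epsilon\ge1/(2\tau)$, which exceeds $438$ for $\tau=10^{-3}$. Letting $\tau\to0$ shows that a factor of order $1/\tau$ cannot be avoided in the general case of Theorem \ref{main}.

\section{Conclusions}
The expected complexity of the sampled Gauss-Newton methods of \cite{BMM} follows from one observation: a true iteration either moves the step-length one level towards the threshold or reduces the objective by a fixed amount, and any other iteration costs at most one level. Recording both effects in one potential replaces the counting arguments and improves the dependence on $\delta$ in \eqref{original}. Lemma \ref{potential} uses only the update of $t_k$, the monotonicity of $f(x_k)$ and the two conclusions of Lemma \ref{decrease}, so it applies to any method with these properties. Inexact function values, which \cite{JSX,Xie} allow, are not treated here.

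\end{document}
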